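\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\G}{{\cal G}}

\begin{document}

\title{Distributed Selection with $n+o(n)$ Messages in $O(\log n)$ Time, and in
$(1+o(1))\lg n$ Time on Almost All Input Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distributed Selection with $n+o(n)$ Messages}
\institute{}
\maketitle

\begin{abstract}
We study selection on a synchronous complete network of $n$ processors, each
holding one $b$-bit item. In a step, a processor can send one message and
receive one message of $\max(b,\lg n)$ bits, and local computation is free.
Berman and Fukuyama found the $k$th smallest item in $O(\log n)$ steps with
$O(n\log\log n)$ messages. We give a deterministic algorithm that takes
$O(\log n)$ steps and $n+o(n)$ messages on every input, and only
$(1+o(1))\lg n$ steps on all but a $1/n$ fraction of the orders of $n$ distinct
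items. With shared random bits, the latter time bound holds on every input with
probability at least $1-1/n$. Both leading constants are optimal for
comparison-based algorithms that never err: such algorithms need $n-1$ messages
and more than $\lg n-1$ steps on every input of distinct items whose answer is
not an extreme $b$-bit value. The main tool sorts $n^{1-o(1)}$ randomly ordered
items in $(1+o(1))\lg n$ steps, although a message holds only one item.

\medskip\noindent{\bf Keywords:} distributed selection, communication network,
message complexity, parallel merging, lower bounds
\end{abstract}

\section{Introduction}

The $k$-selection problem asks for the $k$th smallest of $n$ items. In its
distributed form, the items have $b$ bits each and are held by the $n$
processors of a complete network $\G$, one per processor. There is no shared
memory. In each synchronous step a processor can send one message and receive
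one message of $\max(b,\lg n)$ bits, where $\lg=\log_2$. The costs are the number
of steps and the total number of messages. A tournament finds the minimum in
$\lceil\lg n\rceil$ steps with $n-1$ messages. We ask how much more an arbitrary
rank, such as the median, has to cost.

Berman and Fukuyama \cite{BF} solved the problem deterministically in $O(\log n)$
steps with $O(n\log\log n)$ messages, improving the deterministic time bound of
Kuhn, Locher and Wattenhofer \cite{KLW} on networks of small diameter. The other
closest result is Han's deterministic EREW PRAM algorithm \cite{Han}, which takes
$O(\log n)$ time and $O(n)$ operations. Since an exclusive memory access
corresponds to $O(1)$ messages, we regard $O(\log n)$ steps with $O(n)$ messages
as known. Among randomized algorithms, that of H\"ubschle-Schneider, Sanders and
M\"uller \cite{HSM} takes expected time $O(n/p+\log p)$ on $p$ single-ported
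processors, and that of Haeupler, Mohapatra and Su \cite{HMS} takes $O(\log n)$
rounds of uniform gossip. These bounds leave the constant factors undetermined.
Optimal leading constants are known for many Boolean functions on the CREW PRAM
\cite{DKR95}, but there a value can be read by all processors at once.

Our first result brings the leading constant down to 1 for the messages on all
inputs, and for the time on almost all inputs.

\begin{theorem}\label{Main}
For all $1\le k\le n$ there is a deterministic comparison-based algorithm for
$k$-selection on $\G$ with the following properties.
\begin{enumerate}[i)]
\item On every input it is correct, takes $O(\log n)$ steps, and sends at most
$n+O(n\log^{-1/3}n)$ messages.
\item On all but a $1/n$ fraction of the $n!$ orders of $n$ distinct items, it
takes at most $\lg n+O(\log n/\sqrt{\log\log n})$ steps.
\end{enumerate}
\end{theorem}

Randomization removes the assumption on the input order.

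\begin{corollary}\label{Rand}
In each of the following settings there is an algorithm that, on every input and
with probability at least $1-1/n$, finds the $k$th smallest item in
$\lg n+O(\log n/\sqrt{\log\log n})$ steps with $n+O(n\log^{-1/3}n)$ messages.
\begin{enumerate}[a)]
\item The processors share random bits. Here Theorem~\ref{Main}~i) also holds
for every outcome of the bits.
\item The processors have only private random bits, and messages that reach a
processor simultaneously are queued and read one per step.
\end{enumerate}
\end{corollary}

In this much time one cannot broadcast a pivot and then count the items below it,
since each of the two operations takes about $\lg n$ steps along a tree. Our
algorithm discards most items using local pivots, and sorts all the remaining
ones while the discarded ones are being counted. The sorting must therefore be as
fast as the counting. This is our second result.

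\begin{theorem}\label{Sort}
Let $n$ be sufficiently large, and let $M=n^{1-o(1)}$ be as in \eqref{Par} below.
There is a deterministic comparison-based procedure on $\G$ that takes $M$
distinct keys from $M$ input processors, uses $o(n)$ processors and
$O(n/\log n)$ messages, runs for $\lg M+O(\log n/\sqrt{\log\log n})$ steps, and
satisfies the following.
\begin{enumerate}[i)]
\item On every input, the $j$th of $M$ output processors ends with the key of
rank $j$ or with nothing.
\item If the keys are in uniformly random order, then with probability at least
$1-n^{-2}$ every output processor ends with a key.
\end{enumerate}
\end{theorem}

The procedure follows Preparata's multiway mergesort \cite{Prep}, which ranks a
key in each of $K$ sorted lists and adds the $K$ results. Two points give the
leading constant 1. First, two randomly interleaved lists can be ranked in each
other in $O(\log n/\log\log n)$ steps without contention. Second, the $\lg K$
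steps that add the results also produce the $K$ copies of the sum that the next
merge needs.

Our third result shows that neither constant can be lowered in
Theorem~\ref{Main} or Corollary~\ref{Rand}~a).

\begin{theorem}\label{Lower}
Consider a $k$-selection algorithm on $\G$ that never errs, and fix any outcome
of its random bits, shared or private.
\begin{enumerate}[i)]
\item It takes more than $\lg n-1$ steps on every input whose answer is neither
the least nor the greatest $b$-bit value.
\item If it is comparison-based, it sends at least $n-1$ messages on every input
of distinct items.
\end{enumerate}
\end{theorem}

A worst-case time bound of $\lg n$ appears in \cite{BF}. We need a bound for
individual inputs that also accounts for what a processor learns when no message
arrives. It follows by the degree method of Dietzfelbinger, Kuty{\l}owski and
Reischuk \cite{DKR94}.

Section~2 fixes the model and lists the facts we use. Section~3 builds the
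ranking gadget, and Section~4 derives Theorem~\ref{Sort} from it.
Theorem~\ref{Main} and its corollary are proved in Section~5, and
Theorem~\ref{Lower} in Section~6. Section~7 states what remains open.

\section{Terminology and Basic Facts}

The {\em communication network} $\G$ has processors $v_0,\ldots,v_{n-1}$. Each
knows $n$, $k$ and its own index, and starts with one item. In a step, each
processor may send one message of at most $\max(b,\lg n)$ bits to any processor,
and may receive one. Two messages addressed to the same processor in the same
step form a {\em collision}. Except in Corollary~\ref{Rand}~b), an algorithm must
avoid collisions on all inputs and for all random bits. Local computation is
free, and a processor notices when nothing arrives. The running time is the
number of steps until $v_0$ announces the answer.

An algorithm is {\em comparison-based} if it only stores, sends and compares
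copies of items, and announces one such copy. Everything else that it does
depends on the items only through the results of comparisons.

A {\em key} is an item paired with the index of its original holder. Keys are
compared lexicographically, so they are distinct. A {\em dummy} is a key
$(+\infty,\sigma)$ with an integer tag $\sigma$. A {\em word} is a key or an
integer of $O(\log n)$ bits, and takes $O(1)$ messages. A bare item, or an integer
in $[0,n/2]$, takes a single message. Our procedures consist of stages whose
lengths are fixed in advance, so every processor knows the current stage.

We use the following standard facts.
\begin{enumerate}[F1.]
\item Among $s$ processors, broadcasting a word and computing prefix sums of
words each take $O(\log s)$ steps and $O(s)$ messages, along a binary tree.
\item With $s^2$ processors, $s$ keys are sorted in $O(\log s)$ steps with
$O(s^2)$ messages: broadcast them along rows and columns, compare all pairs, and
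sum each row \cite{MP}.
\item There are sorting networks on $s$ wires of depth $O(\log^2s)$
\cite{Batcher} and of depth $O(\log s)$ \cite{AKS}. A network of depth $d$ runs
on $s$ processors in $O(d)$ steps with $O(sd)$ messages.
\item If $X$ counts the members of a fixed set in a uniform sample of size $s$,
drawn with or without replacement, then
$\Pr[\,|X-{\rm E}X|\ge a\,]\le2e^{-2a^2/s}$ \cite{Hoeffding}.
\end{enumerate}

We assume that $n$ is sufficiently large; for bounded $n$, all items are sent to
$v_0$. All hidden constants are independent of $k$ and $b$. Put
\begin{equation}\label{Par}
\lambda=\left\lfloor\sqrt{\lg\lg n}\right\rfloor,\qquad
\kappa=\left\lfloor\frac{\lg n}{\lambda}\right\rfloor,\qquad
K=2^\kappa,\qquad M=K^{\lambda-2}.
\end{equation}
The additive term in our time bounds is $O(\kappa)$. The number $K$ exceeds every
fixed power of $\lg n$, while $2^\lambda\le\lg n$. Since
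$n/2^\lambda<K^\lambda\le n$,
\begin{equation}\label{Size}
\frac{n}{K^2\lg n}<M\le\frac{n}{K^2}.
\end{equation}

\section{A Gadget for Ranking One Sorted Array in Another}

Let $A[1..m]$ and $B[1..m]$ be sorted arrays with $2m\le n$ distinct keys in all.
Each position has its own processor. That processor either holds the correct key
or holds nothing, in which case the key is {\em missing}. Let $f(i)$ be the number
of keys of $B$ smaller than $A[i]$, missing or not. Put
$L=3\lceil\lg n\rceil$. We say that $A$ is {\em interleaved with} $B$ if no $L+1$
keys of $A$ are consecutive in the sorted order of $A\cup B$.

\begin{lemma}\label{Gadget}
There is a procedure with $O(\log n/\log\log n)$ steps and $O(m\log^3n)$
processors and messages such that:
\begin{enumerate}[i)]
\item No collision ever occurs, and the processor of $A[i]$ ends with $f(i)$ or
with nothing.
\item If no key is missing and $A$ is interleaved with $B$, then for every $i$ it
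ends with $f(i)$.
\end{enumerate}
\end{lemma}

Each key of $A$ performs a multiway search in $B$. Replicating search nodes to
reduce contention is a familiar device \cite{GMR}, but there is no time to make
$m$ copies of a root. We instead shift the search tree of $A[i]$ by $i$
positions, so that different keys start at different roots.

Let $F=\lceil\sqrt{\lg n}\,\rceil$, and let $S$ be the least integer with
$F^S\ge n$. Thus $S=O(\log n/\log\log n)$. Set $B[p]=-\infty$ for $p\le0$ and
$B[p]=+\infty$ for $p>m$, below and above all keys and dummies. Then $B[p]<A[i]$
if and only if $p\le f(i)$. For $0\le s\le S$ define
\[
p_s(i)=\max\{p\le f(i):\ p\equiv i-m \pmod{F^s}\}.
\]
Since $i-m\le0\le f(i)\le m<i-m+F^S$, we have $p_S(i)=i-m$ and
$-m<p_s(i)\le m$. Also $p_0(i)=f(i)$. From
$p_s(i)\le p_{s-1}(i)\le f(i)<p_s(i)+F^s$ we get
\begin{equation}\label{Next}
p_{s-1}(i)=\max\{q=p_s(i)+aF^{s-1}:\ 0\le a<F,\ B[q]<A[i]\}.
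\end{equation}

For $1\le s\le S$, $-m<p\le m$ and $0\le c<L$, a separate processor $T(s,p,c)$,
called a {\em table}, is to hold the $F$ entries $B[p+aF^{s-1}]$, $0\le a<F$.

\medskip\noindent{\bf Loading.}
Every key $B[q]$ that is present is broadcast to $SFL$ helper processors, one for
each triple $(s,a,c)$. Then come $F$ time slots. In slot $a$, the helper
$(s,a,c)$ of $B[q]$ sends the key to $T(s,q-aF^{s-1},c)$, if that table exists.
A table is {\em complete} if it receives all its entries with indices in $[1,m]$.

\medskip\noindent{\bf Searching.}
Call the processor of $A[i]$ {\em searcher} $i$. It is initially {\em active} if
it holds its key, and it knows $p_S(i)$. For $s=S,\ldots,1$, perform the
following round.
\begin{enumerate}[1.]
\item Every active searcher $i$ sends $p_s(i)$ to searcher $i+LF^s$, if there is
one.
\item A searcher $i>LF^s$ becomes inactive unless it has just received a number
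smaller than $p_s(i)$.
\item Every active searcher $i$ sends its key and its address to the table
\[
T\bigl(s,\ p_s(i),\ \lfloor i/F^s\rfloor\bmod L\bigr).
\]
A complete table replies with $p_{s-1}(i)$, computed by \eqref{Next}. A searcher
that gets no reply becomes inactive.
\end{enumerate}
The searchers still active at the end output $p_0(i)$.

\begin{proof}[of Lemma~\ref{Gadget}]
Loading takes $O(\log(SFL)+F)$ steps, and searching takes $O(S)$ steps. The
numbers of processors and messages are $O(mSFL)=O(m\log^3n)$.

i): By \eqref{Next}, every active searcher holds the true value $p_s(i)$ at the
start of round $s$. In slot $a$ of the loading, $T(s,p,c)$ is addressed only by
one helper of $B[p+aF^{s-1}]$. So the only possible collision is between two
searchers $i<i'$ that address the same table in Step~3. In that case
$p_s(i)=p_s(i')$, whence $i\equiv i'\pmod{F^s}$. The third indices agree too, so
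$LF^s$ divides $i'-i$. Let $i''=i'-LF^s\ge i$. As $f$ is nondecreasing and
$i''\equiv i\pmod{F^s}$, we have $p_s(i)\le p_s(i'')$. As $i'$ passed Step~2, we
have $p_s(i'')<p_s(i')$. This contradicts $p_s(i)=p_s(i')$.

ii): All tables are complete. Interleaving gives $f(i)\ge f(i-L)+1$ for $i>L$.
Hence, for $i>LF^s$,
\[
p_s(i)>f(i)-F^s\ge f(i-LF^s)\ge p_s(i-LF^s).
\]
By induction over the rounds, no searcher becomes inactive. \qed
\end{proof}

\section{Sorting Randomly Ordered Keys in $(1+o(1))\lg n$ Steps}

We now prove Theorem~\ref{Sort}. For $0\le j\le\lambda-2$, cut the sequence of
the $M$ input keys into consecutive {\em groups of level $j$}, each of $K^j$
keys. Let $r_j(x)$ be the rank of the key $x$ in its group of level $j$, so
$r_0(x)=1$.

First broadcast every key $x$ to $K$ processors $(x,0),\ldots,(x,K-1)$, called
its {\em agents}. Then run phases $j=0,\ldots,\lambda-3$. Phase $j$ treats all
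groups of level $j+1$ in parallel. Let $G_0,\ldots,G_{K-1}$ be the groups of
level $j$ inside one of them. For each ordered pair $a\ne i$, reserve a separate
gadget $\Gamma(a,i)$ of Lemma~\ref{Gadget}, whose arrays $A$ and $B$ are $G_a$
and $G_i$ in sorted order.

\begin{enumerate}[1.]
\item For $x\in G_a$ and $i\ne a$, the agent $(x,i)$ acts if it knows $r_j(x)$.
It sends $x$ and its own address to position $r_j(x)$ of $A$ in $\Gamma(a,i)$. It
also sends $x$ to position $r_j(x)$ of $B$ in $\Gamma(i,a)$.
\item Run all the gadgets. Every searcher that ends with a result returns it to
its agent, as that agent's {\em value}. For $x\in G_a$, the value of the agent
$(x,a)$ is $r_j(x)$, if it knows this number.
\item For $t=1,\ldots,\kappa$, every agent $(x,i)$ with a value sends it to the
agent $(x,i')$, where $i'$ is $i$ with its $t$th bit flipped. It then adds the
number it receives to its value. If it receives nothing, it drops its value. An
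agent without a value remains without one.
\end{enumerate}
An agent that still has a value takes it as $r_{j+1}(x)$. After the last phase,
the agent $(x,0)$ sends $x$ to output processor $r_{\lambda-2}(x)$, if it knows
this number.

\begin{lemma}\label{Inv}
No collision occurs, and after $j$ phases every agent of $x$ holds the true
$r_j(x)$ or no rank. If $A$ is interleaved with $B$ in every gadget, then every
agent holds $r_j(x)$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being clear. Since all the ranks held are
true, each array position in Step~1 receives its correct key from one agent, or
receives nothing. So Lemma~\ref{Gadget}~i) applies. For $x\in G_a$ and $i\ne a$,
the value of $(x,i)$ after Step~2, if any, is the number of keys of $G_i$ below
$x$. These $K-1$ numbers and $r_j(x)$ add up to $r_{j+1}(x)$.

Each exchange in Step~3 is along a matching, so it has no collision. An agent
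that has a value after $t$ exchanges holds the sum of the initial values of all
$2^t$ agents of $x$ whose indices differ from its own only in the first $t$ bits.
For $t=\kappa$ this is $r_{j+1}(x)$. Under the interleaving assumption no key is
missing, by induction, so by Lemma~\ref{Gadget}~ii) every agent gets a value and
keeps it. \qed
\end{proof}

This gives part i) of the theorem. For part ii), consider a gadget with arrays of
length $m$. The $m$ places that $A$ occupies in the sorted order of $A\cup B$ form
a uniformly random subset of the $2m$ places. Any given $L+1$ consecutive places
all belong to $A$ with probability at most $2^{-L-1}$. So interleaving fails with
probability at most $m2^{-L}$. The sum of $m$ over the gadgets of one phase is
$M(K-1)$. By \eqref{Size}, the total failure probability is at most
$\lambda MK2^{-L}\le n^{-2}$.

It remains to count the costs. A phase uses $O(MK\log^3n)=O(n\log^3n/K)$
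processors and messages. Over all phases this is $O(n/\log n)$. The initial
broadcast takes $O(\kappa)$ steps. Every number sent in Step~3 is at most
$M\le n/2$ and fits in one message, so Step~3 takes exactly $\kappa$ steps. The
total time is
\[
O(\kappa)+(\lambda-2)\left(\kappa+O\left(\frac{\log n}{\log\log n}\right)\right)
=\lg M+O(\kappa).
\]
Theorem~\ref{Sort} follows.

\section{Selection with $n+o(n)$ Messages on a Communication Network}

The algorithm for Theorem~\ref{Main} makes one fast attempt and checks the
result. If the check fails, it calls a slower procedure that sends $o(n)$ further
messages. The attempt uses the two sampled pivots of Floyd and Rivest \cite{FR},
chosen separately in each small block of processors.

Put
\[
r=\lfloor\sqrt\kappa\rfloor,\qquad g=r^2,\qquad H=gK^{16},\qquad
W=\lfloor n/H\rfloor,\qquad Q=11H/K^3.
\]
Cut the processors into consecutive {\em teams} of $g$, the last team possibly
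smaller. The first processor of a team is its {\em leader}. Also cut them into
consecutive {\em blocks} $\beta=0,\ldots,W-1$ of $H$ processors, the last block
taking the remainder as well. Each block is a union of at most $2K^{16}$ teams
and has fewer than $2H$ processors. By \eqref{Size}, $WQ\le11n/K^3\le M$. Let
\[
j_0=\lfloor kK^8/n\rfloor,\qquad \Delta=K^5,
\]
and let $\pi$ be a permutation of $\{1,\ldots,M\}$, to be chosen later.

\medskip\noindent{\bf Algorithm 1 for Finding the $k$th Smallest Item:}
\begin{enumerate}[1.]
\item The other members of each team send their items to the leader, one after
another. The leader knows each sender from the arrival time, and forms the keys.
\item In each block $\beta$, sort the keys of the first $K^8$ processors by F2
into $\sigma_1,\ldots,\sigma_{K^8}$. Let $lo_\beta=\sigma_{j_0-\Delta}$ and
$hi_\beta=\sigma_{j_0+\Delta}$, where $\sigma_j=-\infty$ for $j<1$ and
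$\sigma_j=+\infty$ for $j>K^8$. Broadcast these two {\em pivots} to the leaders
of the block.
\item A key of block $\beta$ is {\em low} if it is below $lo_\beta$, {\em high}
if it is above $hi_\beta$, and a {\em candidate} otherwise. By F1, the leaders of
the block count its low keys, and count and number its candidates. The block
{\em overflows} if it has more than $Q$ candidates.
\item If block $\beta$ does not overflow, its $j$th candidate is sent by its
leader to input processor $\pi(\beta Q+j)$ of Theorem~\ref{Sort}. An input
processor $\pi(u)$ that receives nothing takes the dummy $(+\infty,u)$.
\item Run the procedure of Theorem~\ref{Sort}. At the same time, on other
processors, compute the total number $D$ of low keys, the largest item $y^-$ in
the pivots $lo_\beta$, the smallest item $y^+$ in the pivots $hi_\beta$, and
whether any block overflows. Deliver these four results to $v_0$.
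\item If no block overflows and $1\le k-D\le M$, then $v_0$ asks output processor
$k-D$ for its key. If there is one, it is not a dummy, and its item $y$ satisfies
$y^-\le y\le y^+$, then $v_0$ {\em accepts} and announces $y$.
\item If $v_0$ does not accept, it starts the procedure of Lemma~\ref{Fallback}
below.
\end{enumerate}

\begin{lemma}\label{Sound}
If $v_0$ accepts, then $y$ is the $k$th smallest item.
\end{lemma}
\begin{proof}
No block overflows, so the sorting input consists of all the candidates and some
dummies. By Theorem~\ref{Sort}~i), $y$ is the item of the $(k-D)$th smallest
candidate. All $D$ low keys have items at most $y^-\le y$, and all high keys have
items at least $y^+\ge y$. Hence at least $k$ items are at most $y$, and at most
$k-1$ items are smaller than $y$. \qed
\end{proof}

\begin{lemma}\label{Likely}
If the order of the $n$ keys and the permutation $\pi$ are independent and
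uniformly random, then $v_0$ accepts with probability at least $1-3n^{-2}$.
\end{lemma}
\begin{proof}
Ranks here are among all $n$ keys. Let $X_\beta(t)$ be the number of sample keys
of block $\beta$ with rank at most $t$. By F4, with probability at least
$1-2W(n+1)e^{-K^2/2}\ge1-n^{-2}$,
\begin{equation}\label{Dev}
|X_\beta(t)-tK^8/n|<\Delta/2\quad\text{for all $\beta$ and all $0\le t\le n$.}
\end{equation}
Assume \eqref{Dev}, and let $x^*$ be the key of rank $k$. Then
$j_0-\Delta\le X_\beta(k)<j_0+\Delta$, so
\begin{equation}\label{Bracket}
lo_\beta\le x^*\le hi_\beta\quad\text{for all }\beta.
\end{equation}
If a candidate of block $\beta$ has rank $t$, then $X_\beta(t)\ge j_0-\Delta$ and
$X_\beta(t-1)\le j_0+\Delta-1$. This holds for infinite pivots too. With
\eqref{Dev} and $K^8\le n$, it gives $|tK^8/n-j_0|<3\Delta/2$, and so
$|t-k|<2\Delta n/K^8=2n/K^3$. Thus all candidates lie in the set $Z$ of keys whose
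rank differs from $k$ by less than $2n/K^3$. We have $|Z|\le5n/K^3$.

The expected number of keys of $Z$ in a block is less than $10H/K^3$. By F4, some
block has more than $Q$ of them with probability at most
$2We^{-H/K^6}\le n^{-2}$. Outside this event and the failure of \eqref{Dev}, no
block overflows.

The key or dummy placed at $\pi(u)$ depends on $u$ and the input, but not on
$\pi$. So the sorting input is in uniformly random order. With probability at
least $1-n^{-2}$, every output processor gets its key.

Suppose that none of these three failures occurs. By \eqref{Bracket}, $x^*$ is a
candidate, every low key is below it, and every high key is above it. So it is
the $(k-D)$th smallest candidate, and its item lies in $[y^-,y^+]$. Hence $v_0$
accepts. \qed
\end{proof}

Step~7 rests on regular sampling from sorted lists, a standard technique in
selection (see, e.g., \cite{FJ}). Suppose that some keys form $w$ sorted lists of
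at most $\rho^2$ keys each. Call the keys at positions $\rho,2\rho,\ldots$ of each
list {\em marks}. Let $\mu_1<\cdots<\mu_u$ be all the marks, so $u\le w\rho$. Set
$\mu_j=-\infty$ for $j<1$ and $\mu_j=+\infty$ for $j>u$. Given a target rank $h$,
let $j=\lceil h/\rho\rceil$, and call a key $x$ a {\em survivor} if
$\mu_{j-w-1}<x\le\mu_j$.

\begin{lemma}\label{Marks}
The key of rank $h$ is a survivor, and there are at most $(2w+1)\rho$ survivors.
\end{lemma}
\begin{proof}
Let $1\le i\le u$. A list with exactly $a$ marks at most $\mu_i$ has between
$a\rho$ and $a\rho+\rho-1$ keys at most $\mu_i$. So the rank of $\mu_i$ is between
$i\rho$ and $(i+w)\rho$. There are at most $(u+w)\rho$ keys, so $j-w-1<u$. It
follows that at most $(j-1)\rho<h$ keys are at most $\mu_{j-w-1}$, and at least
$h$ keys are at most $\mu_j$. This proves the first claim.

At most $w+1$ marks survive. The survivors in a list are consecutive, so if $a$ of
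them are marks, there are fewer than $(a+1)\rho$ of them. Summing over the lists
proves the second claim. \qed
\end{proof}

\begin{lemma}\label{Fallback}
After Step~1, the $k$th smallest key can be found deterministically, on a signal
from $v_0$, in $O(\log n)$ steps with $O(n(\log\log n)^2/r)$ messages.
\end{lemma}
\begin{proof}
Let $w=\lceil n/g\rceil$ be the number of teams, and let
$N=(2w+1)r=\Theta(n/r)$. We first give a subroutine that selects a key of any
given rank from $N$ keys, held one each by $N$ fixed processors.

Let $\rho=2^{\lceil\lg\lg n\rceil}$. Pad the keys with dummies to a multiple of
$\rho^2$, and sort lists of $\rho^2$ keys by Batcher's network. This takes
$O((\log\log n)^2)$ steps and $O(N(\log\log n)^2)$ messages. Sort the $O(N/\rho)$
marks by an AKS network, and broadcast the two marks that bound the survivors. By
F1, count the keys below the survivors and number the survivors. There are
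$O(N/\rho)$ survivors by Lemma~\ref{Marks}. Send them to consecutive inputs of a
second AKS network, padded with dummies, and read off the required key. Since
$\rho\ge\lg n$, each AKS network sends $O(N)$ messages. So the subroutine takes
$O(\log n)$ steps and $O(N(\log\log n)^2)$ messages.

Now $v_0$ broadcasts its signal to the leaders and to the $O(N)$ processors of the
subroutine. Each leader sorts its at most $r^2$ keys locally, and we apply
Lemma~\ref{Marks} to these $w$ lists with $r$ in place of $\rho$. The leaders send
their marks to reserved processors, and at most two calls of the subroutine find
the bounding marks. These are broadcast to the leaders. By F1, the leaders count
the keys below the survivors and number the survivors. They then send the at most
$N$ survivors to distinct processors in $O(g)$ steps. A third call finds the
answer. In each call, unused processors hold dummies. Outside the three calls we
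spend $O(\log n)$ steps and $O(N)$ messages. \qed
\end{proof}

\noindent{\bf The Cost of Algorithm 1 on $\G$.}
\begin{enumerate}[--]
\item Step~1 takes fewer than $g\le\kappa$ steps and fewer than $n$ messages.
\item Steps~2 and~3 take $O(\kappa)$ steps and $O(K^{16})$ messages per block.
This is $O(n/g)$ messages in all.
\item Step~4 takes $O(g)$ steps and $O(M)$ messages. Different candidates have
different destinations, so there is no collision.
\item In Step~5, the sorting takes $\lg M+O(\kappa)$ steps and $O(n/\log n)$
messages on $o(n)$ processors. Each of the other four results gets $W=o(n)$
processors of its own, one per block, which are loaded in $O(1)$ steps
beforehand. They combine their values by a tournament in $\lceil\lg W\rceil$
rounds with $O(W)$ messages. Whether the pivots are infinite depends only on $n$
and $k$, and a tournament on infinite pivots is omitted.

A tournament round on items or bits is a single step. A count sent in round $t$
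covers at most $2^{t-1}$ blocks, so it is below $2^tH$. For
$t\le\lceil\lg W\rceil-2$ this is at most $WH/2\le n/2$, and the round is again a
single step. The last two rounds take $O(1)$ steps. So Step~5 takes at most
$\lg n+O(\kappa)$ steps.
\item Step~6 takes $O(1)$ steps and messages.
\end{enumerate}
Thus Steps~1--6 always take at most $\lg n+O(\kappa)$ steps and $n+O(n/g)$
messages. Step~7 adds $O(\log n)$ steps and
$O(n(\log\log n)^2/r)=O(n\log^{-1/3}n)$ messages. With Lemmas~\ref{Sound}
and~\ref{Fallback}, this proves Theorem~\ref{Main}~i) for every $\pi$.

By Lemma~\ref{Likely} and averaging, some $\pi$ makes $v_0$ accept on all but a
$3n^{-2}\le1/n$ fraction of the input orders. Fix the lexicographically first such
$\pi$. It depends only on $n$ and $k$, so every processor can compute it without
communication. This proves Theorem~\ref{Main}~ii).

\begin{proof}[of Corollary~\ref{Rand}]
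a): Use the shared bits to choose $\pi$ and, independently, a uniformly random
renumbering of the processors. Run Algorithm~1 under the new numbering, but form
the keys with the original indices. The keys are then in uniformly random order,
so Lemma~\ref{Likely} applies. One more message delivers the answer to the
original $v_0$.

b): We change Steps~2 and~4, and ignore overflow. In Step~2, each of the $K^8$
sample processors of a block requests the key of an independent, uniformly random
processor of $\G$. Copies of the same key are ordered by their places in the
sample. By F4, \eqref{Dev} still holds with probability at least $1-n^{-2}$, and
it still implies \eqref{Bracket} and that all candidates lie in $Z$. By
\eqref{Size} there are then at most $5n/K^3\le M/\sqrt K$ candidates.

In Step~4, the leaders notify the original holders of the candidates. Then come
$8\lambda$ rounds. In each, the holder of every unplaced candidate sends a request
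to a uniformly random input processor. An input processor that is free and gets
exactly one request takes that candidate. Whatever the other candidates do, a
request fails with probability at most $K^{-1/2}$. So a given candidate remains
unplaced with probability at most $K^{-4\lambda}\le(\lg n/n)^4$.

In each of these rounds, and in the sampling, the requests are independent and a
given processor expects at most $K^{-1/2}$ of them. It therefore gets $8\lambda$ or
more with probability at most $K^{-4\lambda}$. We allot $O(\lambda)$ steps to each
round and to the sampling requests. With probability at least $1-n^{-2}$, all
queues empty in time and all candidates are placed. The two changes cost
$O(g+\lambda^2)=O(\kappa)$ steps and $O(\lambda M+WK^8)=O(n/g)$ messages.

Every input processor left free takes a dummy with a random tag of
$4\lceil\lg n\rceil$ bits. The tags are distinct with probability at least
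$1-n^{-2}$. The placement, the tags, and the conditions for their success are
invariant under renaming the input processors. Given success, the $M$ keys are
thus in uniformly random order, and Theorem~\ref{Sort}~ii) applies. The last
paragraph of the proof of Lemma~\ref{Likely} now shows that $v_0$ announces the
correct item in Step~6. The total failure probability is at most
$4n^{-2}\le1/n$. \qed
\end{proof}

\section{Lower Bounds on Time and Messages for Individual Inputs}

We prove Theorem~\ref{Lower}. With its random bits fixed, the algorithm is
deterministic, correct and free of collisions on all inputs. The {\em state} of a
processor at time $t$ consists of its item and, for each step so far, the sender
and content of the message received, or the fact that none arrived.

Fix an input $x_0,\ldots,x_{n-1}$ and a $b$-bit value $e$. For $z\in\{0,1\}^n$,
consider the input in which $v_i$ holds $x_i$ if $z_i=1$, and $e$ if $z_i=0$. The
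next lemma adapts the method of \cite{DKR94} to $\G$.

\begin{lemma}\label{Degree}
The indicator that a given processor is in a given state at time $t$ is a real
multilinear polynomial in $z$ of degree at most $2^t$.
\end{lemma}
\begin{proof}
This is clear for $t=0$. Assume it for $t$. The indicator that $u$ sends a given
message to $v$ in step $t+1$ is a sum of state indicators of $u$, so its degree is
at most $2^t$. As there are no collisions, these events are disjoint for fixed
$v$. The indicator that $v$ receives nothing is therefore 1 minus their sum, and
also has degree at most $2^t$. A state indicator of $v$ at time $t+1$ is the
product of one of these polynomials and a state indicator of $v$ at time $t$. \qed
\end{proof}

For part i), suppose that $v_0$ announces $y$ at time $t$ on the input $x$. Let $P$
be the indicator of its state at that time. Then $P(1,\ldots,1)=1$, and $P(z)=0$
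whenever the answer for $z$ differs from $y$.

Let $e$ be the greatest $b$-bit value. If $z$ has fewer than $k$ ones, the answer
is $e\ne y$, so $P(z)=0$. Among the monomials of $P$ with nonzero coefficients,
take one whose set $I$ of variables is minimal. At the characteristic vector of
$I$, the value of $P$ is that coefficient. Hence $|I|\ge k$, and $2^t\ge k$ by
Lemma~\ref{Degree}.

Next let $e$ be the least $b$-bit value. If $z$ has at most $n-k$ ones, the answer
is again $e\ne y$, and the same argument gives $2^t\ge n-k+1$. Therefore
$2^t\ge(n+1)/2$, which proves i).

For part ii), run the algorithm on distinct items, and join two processors by an
edge if a message passes between them. With fewer than $n-1$ messages, this graph
has a component $C$ that does not contain $v_0$. The announced item then comes
from some processor $v_j\notin C$.

Redistribute the same $n$ values in two ways, once giving $C$ the smallest $|C|$
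values and once the largest. In both, keep the relative order inside $C$ and the
relative order outside $C$. By induction over the steps, all comparisons have the
same results as before, the same messages are sent, and no item crosses the
boundary of $C$. So $v_0$ announces the item of $v_j$ both times. Its two ranks
differ by $|C|\ge1$, so one answer is wrong. This completes the proof of
Theorem~\ref{Lower}.

\section{Concluding Remarks and Open Questions}

On almost all input orders, selecting any rank costs the same as finding the
minimum, up to lower-order terms in both time and messages. The result is
asymptotic. Our parameters take effect only for extremely large $n$, and the
deterministic algorithm finds its permutation $\pi$ by exhaustive search.

We have not determined the leading constant of the deterministic worst-case time.
In Theorem~\ref{Main}~i) it still depends on the AKS network. Can a deterministic
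algorithm find the median in $(1+o(1))\lg n$ steps on every input? We also do not
know whether private random bits suffice without queues, or what the true
second-order terms of the two bounds are.

\end{document}
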